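# Margin and Weight Guarantees for Majority Votes under Arbitrary Product Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exact representation of a weighted majority vote may require weights exponential in the number $n$ of features. Allowing an error $\varepsilon$ is known to remove this growth for uniform or moderately biased Boolean features. We settle the case of arbitrary independent features, up to logarithmic factors in the exponent. Under every product distribution, every vote of decision stumps is $\varepsilon$-close to a vote of the same stumps with integer weights at most $\sqrt n\cdot2^{\tilde O(1/\sqrt\varepsilon)}$. More generally, every additive classifier is reproduced with the dimension-free margin $2^{-\tilde O(1/\sqrt\varepsilon)}$ outside an event of probability $\varepsilon$. The exponent $1/\sqrt\varepsilon$ is necessary, already for identically distributed bits. We also show that the robust Chow theorem, from which the uniform bound of De et al. is derived, is false for general product distributions. Our proof rests instead on a new rounding inequality for three independent random variables.

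## 1 Introduction

Halfspaces, boosted decision stumps and naive Bayes rules all predict the sign of a sum with one term per feature. The margin of this sum governs its tolerance to noise and the precision needed to store it. On $n$ Boolean features, integer weights of size $2^{O(n\log n)}$ always suffice (Muroga et al., 1961) and are sometimes necessary (Håstad, 1994). In learning, however, a classifier only has to be reproduced on most inputs. Servedio (2007) proved that, under the uniform distribution, error $\varepsilon$ is achievable with weights $\sqrt n\cdot 2^{\tilde O(1/\varepsilon^2)}$, and asked about other distributions. Diakonikolas and Servedio (2013) treated product distributions of constant bias. This leaves out rare features, as well as categorical and real-valued ones.

We answer the question for all product distributions. The logarithm of the inverse margin needed in the worst case is
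$$\tilde\Theta\big(1/\sqrt\varepsilon\big),$$
with no dependence on the number of features or on their laws. If every feature value has probability at least $p$, it becomes $\tilde\Theta(\min\{1/p,1/\sqrt\varepsilon\})$. To our knowledge, no bound uniform over product distributions was known before. The main step shows that all but two terms of an independent sum can be rounded to signed subset sums of about $1/\sqrt\varepsilon$ numbers, without changing the sign of the total. The two remaining terms only create difference constraints, which do not force large weights.

**Organization of the paper.** Section 2 fixes notation and recalls two tools. Section 3 defines the quantities we bound and reviews earlier results. Section 4 proves the upper bounds, and Section 5 the lower bounds. Appendix A proves two auxiliary lemmas.

## 2 General Setting

### 2.1 Setting and Notations

An input $x=(x_1,\dots,x_n)$ is drawn from a product distribution $\mathcal D$ on a product of arbitrary measurable spaces. We call $\mathcal D$ *$p$-bounded* if each feature takes finitely many values, each with probability at least $p$.

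A *score* is a function
$$S(x)=\theta+\sum_{i=1}^n\varphi_i(x_i),$$
where the $\varphi_i$ are measurable and real-valued. Its *vote* is $f=\operatorname{sign}(S)$, with $\operatorname{sign}(0)=+1$. We write $\|S\|_2=(\mathbb E\,S(x)^2)^{1/2}$. A *vote of stumps* has real features, and each $\varphi_i$ is a finite linear combination of distinct stumps $\mathbf 1[x_i>t]$. Halfspaces on $\{0,1\}^n$ are votes of stumps.

For $g\in\mathbb R^d$, the set of *signed subset sums* of $g$ is
$$P(g)=\{c\cdot g: c\in\{-1,0,1\}^d\},$$
with $P(g)=\{0\}$ if $d=0$. For a finite set $A\subset\mathbb R$, let $\lfloor y\rfloor_A$ be the largest element of $A$ that is at most $y$, or $-\infty$ if there is none.

The logarithm $\log$ is in base 2. Unnamed constants are absolute, and $\tilde O,\tilde\Theta$ hide powers of $\log(1/\varepsilon)$.

### 2.2 Classical Tools

We use the following form of the Kolmogorov–Rogozin inequality.

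**Theorem 2.1** (Esseen, 1968). *There is a constant $C_0\ge1$ such that, for any independent real random variables $X_1,\dots,X_n$ with independent copies $X_1',\dots,X_n'$, and any $\theta\in\mathbb R$,*
$$\mathbb P\Big[\big|\theta+\textstyle\sum_iX_i\big|\le1\Big]^2\cdot\sum_i\mathbb E\min\{1,(X_i-X_i')^2\}\le C_0 .$$

The second tool is the determinant bound behind the result of Muroga et al. (1961).

**Lemma 2.2.** *Let $Av\ge b$ be a feasible finite system in $d$ unknowns. Assume that $A$ is an integer matrix and that all entries of $A$ and $b$ are at most $\Delta\ge1$ in absolute value. Then some solution has $\|v\|_\infty\le(d\Delta)^d$.*

*Proof.* A minimal face of the polyhedron has the form $\{v:A'v=b'\}$ for a subsystem with independent rows (Schrijver, 1986, Th. 8.4). Choose a nonsingular square submatrix of $A'$ of maximal size, set the other unknowns to zero, and apply Cramer's rule. The denominator is a nonzero integer, and each numerator is at most $d!\,\Delta^d$ in absolute value. ∎

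## 3 Approximation Setting

### 3.1 Margins, Weights and Chow Distance

**Margin.** For a vote $f$ and $\varepsilon\in(0,\frac12]$, let
$$B(f,\mathcal D,\varepsilon)=\inf\big\{\|S'\|_2: S'\text{ is a score and }\mathbb P[f(x)S'(x)<1]\le\varepsilon\big\}.$$
Thus $1/B$ is the best margin with which a score of unit norm reproduces $f$ outside an event of probability $\varepsilon$.

**Integer weights.** For a vote of stumps $f$, consider the votes $f'$ of the same stumps, with integer weights and any offset, such that $\mathbb P[f\ne f']\le\varepsilon$. Let $W(f,\mathcal D,\varepsilon)$ be the least possible value of their largest absolute weight.

**Chow distance.** For a function $g$ with values in $[-1,1]$, that is, a stochastic classifier, let
$$\operatorname{Chow}(f,g)=\sup\big\{\mathbb E[(f-g)S']: S'\text{ is a score and }\|S'\|_2\le1\big\}.$$
On Boolean features, this is the Euclidean distance between the Fourier coefficients of $f$ and $g$ of degree at most one. Chow's (1961) argument shows that it then vanishes only if $g=f$ almost surely.

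### 3.2 Existing Bounds

**Related Works.** For halfspaces under the uniform distribution, Servedio (2007) proved $W\le\sqrt n\,2^{\tilde O(\varepsilon^{-2})}$ and showed that the factor $\sqrt n$ is necessary. Diakonikolas and Servedio (2013) obtained $\operatorname{poly}(n)\,2^{\tilde O(\varepsilon^{-2/3})}$. Their method extends to biases bounded away from $0$ and $1$, and to distributions with bounded independence. The structure theory of Gopalan et al. (2010) covers real features under a moment condition that rare features violate. Blais et al. (2010) allow every product distribution, but their approximators are low-degree polynomials rather than votes.

Some restriction on $\mathcal D$ is unavoidable. Weights of size $W$ give a one-way communication protocol of $O(\log(nW))$ bits, whereas comparing two $n$-bit numbers with small constant error takes $\Omega(n)$ bits one way (Miltersen et al., 1998).

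**A Robust Chow Theorem.** The closest result is the following.

**Theorem 3.1** (De et al., 2014, Ths. 2 and 7). *Let $\mathcal D$ be uniform on the Boolean cube and let $f$ be a halfspace.*

1. *If $g$ takes values in $[-1,1]$ and $\operatorname{Chow}(f,g)\le\delta$, then $\mathbb E|f-g|\le2^{-\Omega(\log^{1/3}(1/\delta))}$.*
2. *$W(f,\mathcal D,\varepsilon)\le\sqrt n\cdot2^{O(\log^3(1/\varepsilon))}$.*

They deduce the second statement from the first. The extension to polynomial thresholds (Diakonikolas and Kane, 2019) and the robust learner of Chandrasekaran et al. (2025) also concern the uniform distribution. Section 5 shows that neither statement of Theorem 3.1 holds uniformly over product distributions. The first has no dimension-free replacement at all.

## 4 Margin and Weight Bounds

Section 4.1 proves the rounding inequality and iterates it over a sum with few terms. Section 4.2 turns it into a margin bound for any number of features. Section 4.3 derives integer weights.

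### 4.1 Rounding a Sum with Few Terms

Let $A$ be a set of $N$ independent copies of a real random variable $Y$, independent of $Y$. For every threshold $t$,
$$\mathbb P\big[Y\ge t>\lfloor Y\rfloor_A\big]\le\frac1{N+1}.\tag{1}$$
Indeed, among $N+1$ exchangeable values, at most one can be the unique smallest of those that are at least $t$. This is a leave-one-out argument, as in Haussler et al. (1994). We show that the bound is squared if we may choose which of three terms to round, and round it to a signed subset sum.

**Proposition 4.1** (Rounding one term out of three). *Let $Y_1,Y_2,Y_3$ be independent, let $Y=Y_1+Y_2+Y_3$, and let $r\in\mathbb R$. Let $G\in\mathbb R^{3M}$ consist of $M$ fresh independent copies of each $Y_i$. Then*
$$\mathbb P\Big[\,Y\ge r\ \text{ and }\ Y-Y_i+\lfloor Y_i\rfloor_{P(G)}<r\ \text{ for all }i\in\{1,2,3\}\Big]\le\frac4{(M+1)^2}.$$

*Proof.* Draw independent copies $y_{i,1},\dots,y_{i,M+1}$ of each $Y_i$, and an independent uniform triple $\tau\in[M+1]^3$. Put $Y_i=y_{i,\tau_i}$ and let $G=G_\tau$ list the other entries. This gives the required joint law.

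Fix the array $y$ and write $s(\tau)=\sum_iy_{i,\tau_i}$. Let $F$ be the set of triples for which the event occurs. It suffices to prove $|F|\le4(M+1)$. Assume that $F$ is nonempty, order it by nondecreasing $s$, and call its first element $\tau^0$. Every element of $F$ has $s\ge r$.

*(i) Two distinct elements of $F$ agree in at most one coordinate.* Suppose that $\tau'$ precedes $\tau$ and differs from it only in coordinate $i$. Then $z=y_{i,\tau_i'}$ lies in $P(G_\tau)$ and satisfies $z\le y_{i,\tau_i}$. Moreover $s(\tau)-y_{i,\tau_i}+z=s(\tau')\ge r$. This contradicts $\tau\in F$.

*(ii) If $\tau\in F$ agrees with $\tau^0$ in no coordinate, then it agrees with no earlier element in any coordinate.* Suppose that an earlier $\tau'$ has $\tau'_i=\tau_i$. By (i), $\tau'_j\neq\tau_j$ for $j\ne i$. Therefore
$$z=s(\tau^0)-\sum_{j\ne i}y_{j,\tau_j'}=y_{i,\tau_i}-\big(s(\tau')-s(\tau^0)\big)$$
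lies in $P(G_\tau)$, by the first expression, and satisfies $z\le y_{i,\tau_i}$, by the second. Moreover
$$s(\tau)-y_{i,\tau_i}+z=s(\tau)-s(\tau')+s(\tau^0)\ge s(\tau^0)\ge r.$$
This again contradicts $\tau\in F$.

By (i), for each $i$, at most $M$ other elements of $F$ agree with $\tau^0$ in coordinate $i$. By (ii), at most $M$ elements agree with $\tau^0$ nowhere. Hence $|F|\le4M+1$. ∎

Repeating this step leaves only two unrounded terms. We round those two to a much larger set, using (1).

**Lemma 4.2** (Rounding all terms). *Let $Y_1,\dots,Y_m$ be independent, with $m\ge3$. Let $r\in\mathbb R$ and $\eta\in(0,1)$. There are a vector $g$ of dimension $O(m^{9/2}\eta^{-1/2})$ and a set $Q\subset\mathbb R$ of size $O(m^3/\eta)$ such that the following holds with probability at least $1-\eta$.*

*If $\sum_bY_b\ge r$, then there are numbers $z_b\le Y_b$ with $\sum_bz_b\ge r$, of which two lie in $Q$ and the others in $P(g)$.*

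*Proof.* Let $M=\lceil\sqrt{2m^3/\eta}\,\rceil$ and $N=\lceil2m^2/\eta\rceil$. For each three-element set $T\subseteq[m]$, draw a vector $G_T$ of $M$ copies of each $Y_b$, $b\in T$. For each $b$, draw a set $Q_b$ of $N$ copies of $Y_b$. All these draws are independent. Define
$$L_b=\max_{T\ni b}\lfloor Y_b\rfloor_{P(G_T)},\qquad R_T=\sum_{b<\max T,\ b\notin T}L_b+\sum_{b>\max T}Y_b .$$

For $b\notin T$, the variable $L_b$ does not involve $G_T$. So $R_T$ is independent of $\big(G_T,(Y_b)_{b\in T}\big)$. Apply Proposition 4.1 conditionally on $R_T$, with threshold $r-R_T$ (there is nothing to prove if $R_T=-\infty$). Outside an event of probability $4\binom m3/M^2\le\eta/3$, every $T$ then has this property:

> If $R_T+\sum_{b\in T}Y_b\ge r$, the inequality survives replacing $Y_b$ by $L_b$ for some $b\in T$.

Assume this, and assume $\sum_bY_b\ge r$. We claim that for each $l=2,\dots,m$ there is a pair $i<j\le l$ with
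$$Y_i+Y_j+\sum_{b\le l,\ b\ne i,j}L_b+\sum_{b>l}Y_b\ge r.$$
For $l=2$ this is the assumption. The property for $T=\{i,j,l+1\}$ gives the step from $l$ to $l+1$.

It remains to round the final pair. For each pair $i<j$, put $r_{ij}=r-\sum_{b\ne i,j}L_b$. Apply (1) to $(Y_i,Q_i)$ with threshold $r_{ij}-Y_j$, and to $(Y_j,Q_j)$ with threshold $r_{ij}-\lfloor Y_i\rfloor_{Q_i}$. Each threshold is independent of the variable and the set to which it is applied. So, outside an event of probability $m^2/(N+1)\le\eta/2$, all pairs satisfy
$$Y_i+Y_j\ge r_{ij}\ \Longrightarrow\ \lfloor Y_i\rfloor_{Q_i}+\lfloor Y_j\rfloor_{Q_j}\ge r_{ij}.$$

The total failure probability is below $\eta$. Fix values of the $G_T$ and $Q_b$ for which it is at most $\eta$. Let $g$ be the concatenation of the $G_T$, and let $Q=\bigcup_bQ_b$. ∎

### 4.2 Any Number of Features

The next lemma squeezes the real line into a bounded interval, while keeping the order and a prescribed family of linear relations. Its cost is exponential in the number $d$ of generators, but $|Q|$ enters only the base of the exponential. It is a weight reduction in the spirit of Frank and Tardos (1987). The proof uses the variable-doubling device for two-variable inequalities (Hochbaum et al., 1993).

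**Lemma 4.3** (Compression). *Let $u\in\mathbb R^d$ with $d\geq1$, let $H\ge1$ be an integer, and let $Q\subset\mathbb R$ be finite with $0\in Q=-Q$. There are a vector $u'\in\mathbb R^d$, an odd map $q\mapsto q'$ from $Q$ to $\mathbb R$, and a nondecreasing $\psi:\mathbb R\to\mathbb R$ with $\|\psi\|_\infty\le3(2dH|Q|)^{d+1}$, such that*
$$\psi(c\cdot u+q+t)=c\cdot u'+q'+t\tag{2}$$
*for all $c\in\mathbb Z^d$ with $\|c\|_\infty\le H$, all $q\in Q$ and all $t\in[-H,H]$.*

*Proof.* See Appendix A.1. ∎

To reduce the number of terms from $n$ to $\operatorname{polylog}(1/\varepsilon)$, we use an inverse theorem for concentration functions. Statements of this kind go back to Arak (1981); see Götze et al. (2018). We prove the version we need with dissociated sets, as in Tao and Vu (2009).

**Lemma 4.4** (Structure of a concentrated sum). *Let $X_1,\dots,X_n$ be independent, with $\mathbb P[|\theta+\sum_iX_i|\le1]\ge\eta>0$. There are a vector $\beta\in\mathbb R^s$ with $s\le\log(2/\eta)$, and centers $a_i\in\mathbb R$. For each $i$ there are also an event $E_i$ and random variables $\pi_i\in\{-1,0,1\}^s$ and $e_i\in[-4,4]$, all determined by $X_i$. They satisfy:*

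1. *$X_i-a_i=\pi_i\cdot\beta+e_i$ outside $E_i$;*
2. *$\sum_i\mathbb P[E_i]\le4\ln(2/\eta)$;*
3. *$\mathbb E e_i=0$ for all $i$, and $\sum_i\big(\mathbb E e_i^2+\mathbb P[\pi_i\ne0]\big)\le V$, where $V=10C_0/\eta^2$.*

*Proof.* See Appendix A.2. ∎

We can now prove the main result. One monotone function, applied to every centered term, produces the margin.

**Theorem 4.5.** *For any product distribution $\mathcal D$, any vote $f=\operatorname{sign}(\theta+\sum_i\varphi_i(x_i))$ and any $\varepsilon\in(0,\frac12]$, there are reals $\theta',a_1,\dots,a_n$ and a nondecreasing function $\psi$ such that the score*
$$S'(x)=\theta'+\sum_{i=1}^n\psi\big(\varphi_i(x_i)-a_i\big)$$
*satisfies*
$$\mathbb P[f(x)S'(x)<1]\le\varepsilon\qquad\text{and}\qquad\max\{\|\psi\|_\infty,\|S'\|_2\}\le2^{O(\varepsilon^{-1/2}\log^{12}(1/\varepsilon))}.$$
*If $\mathcal D$ is $p$-bounded, the same holds with exponent $O\big(p^{-1}\log\frac1\varepsilon\log\frac1{p\varepsilon}\big)$.*

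*Proof.* Let $\eta=\varepsilon/8$, $k=\lceil\log(2/\eta)\rceil$ and $m=25k^2$. We discard events of total probability at most $8\eta$.

**Step 1: choice of scale.** Add a small positive number to $\theta$, so that the resulting score $S$ has no atom at $0$ and $\mathbb P[\operatorname{sign}(S)\ne f]\le\eta$. The least $\sigma$ with $\mathbb P[|S|\le\sigma]\ge\eta$ is then positive. Divide $S$ by $\sigma$; this rescaling can be absorbed into $\psi$ and the $a_i$. Now
$$\mathbb P[|S|<1]\le\eta\le\mathbb P[|S|\le1].$$
After discarding probability $2\eta$, we have $fS\ge1$.

Apply Lemma 4.4 to $X_i=\varphi_i(x_i)$. Write $\xi_i=X_i-a_i$ and $S=\theta_0+\sum_i\xi_i$. Call $i$ *exceptional* if $E_i$ occurs, and let $J$ be the set of exceptional indices.

**Step 2: isolating the exceptional indices.** By independence, $\mathbb E\,2^{|J|}\le\exp(\sum_i\mathbb P[E_i])\le2^{4k}$. Hence $\mathbb P[|J|>5k]\le2^{-k}\le\eta$.

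We hash the indices, as in color-coding (Alon et al., 1995). A uniformly random map $[n]\to[m]$ is injective on a given set of size at most $5k$ with probability at least $\frac12$. By averaging, there are fixed maps $h_1,\dots,h_k:[n]\to[m]$ such that, outside an event of probability $2\eta$, some $h_j$ is injective on $J$. We discard that event. The sets $I_{j,b}=h_j^{-1}(b)$ are called *buckets*.

Let $H_0=\lceil kV/\eta\rceil$. By Markov's and Chebyshev's inequalities, after discarding probability $V/H_0+kV/H_0^2\le2\eta$ we also have
$$|\{i:\pi_i\ne0\}|\le H_0\qquad\text{and}\qquad\Big|\sum_{i\in I_{j,b}}e_i\Big|\le H_0\quad\text{for all }j,b.\tag{3}$$

**Step 3: rounding and compression.** For each $j$, the bucket sums $Y_{j,b}=\sum_{i\in I_{j,b}}\xi_i$, $b\in[m]$, are independent. Apply Lemma 4.2 to $(Y_{j,b})_b$ with $r=1-\theta_0$, and to $(-Y_{j,b})_b$ with $r=1+\theta_0$. Use failure probability $\eta/k$ each time. We discard these $2k$ failure events, of total probability at most $2\eta$.

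Let $u\in\mathbb R^d$ be the concatenation of $\theta_0$, $\beta$ and the $2k$ vectors $g$. We pad the $\pi_i$ with zeros, so that $\pi_i\cdot\beta=\pi_i\cdot u$. Let $Q$ consist of $0$, the $2k$ sets given by Lemma 4.2, and their negatives. Put $H=H_0+m+4$. Then
$$d=O\big(k\,m^{9/2}\sqrt{k/\eta}\big)=O(k^{21/2}\eta^{-1/2}),$$
and $H$ and $|Q|$ are polynomial in $1/\eta$. Lemma 4.3 gives $u'$, $q\mapsto q'$ and $\psi$, with
$$\log\|\psi\|_\infty=O(dk)=O(k^{23/2}\eta^{-1/2}).$$
Define $S'=\psi(\theta_0)+\sum_i\psi(\xi_i)$.

**Step 4: the margin.** Take an input outside the discarded events, and suppose that $S\ge1$. Choose $j$ with $h_j$ injective on $J$. Step 3 provides numbers
$$z_b=\gamma_b\cdot u+q_b\le Y_{j,b}\qquad\text{with}\qquad\theta_0+\sum_bz_b\ge1 .$$
Here $\gamma_b\in\{-1,0,1\}^d$, $q_b\in Q$, and $q_b=0$ except for two indices $b_1,b_2$.

We first show that every bucket satisfies
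$$\sum_{i\in I_{j,b}}\psi(\xi_i)\ge\gamma_b\cdot u'+q_b'.\tag{4}$$
Let $c=\sum\pi_i$ and $t=\sum e_i$, both sums running over the non-exceptional indices of the bucket. The bucket has at most one exceptional index, so (3) gives $\|c\|_\infty\le H_0$ and $|t|\le H_0+4$. The non-exceptional $\xi_i$ add up to $c\cdot u+t$. By (2), applied to each of them, their images under $\psi$ add up to $c\cdot u'+t$.

Let $\zeta$ be the exceptional $\xi_i$ of the bucket, or $0$ if there is none. Then
$$\zeta=Y_{j,b}-c\cdot u-t\ge(\gamma_b-c)\cdot u+q_b-t .$$
Monotonicity and (2) give $\psi(\zeta)\ge(\gamma_b-c)\cdot u'+q_b'-t$. Since $\psi(0)=0$, this proves (4).

Next, let $\gamma$ be the sum of the $\gamma_b$ and of the unit vector that selects $\theta_0$. Then $\|\gamma\|_\infty\le m+1\le H$, and the inequality $\theta_0+\sum_bz_b\ge1$ reads
$$\gamma\cdot u+q_{b_1}-1\ge-q_{b_2}.$$
Apply $\psi$ to both sides. By (2) and the oddness of $q\mapsto q'$, we get $\gamma\cdot u'+q'_{b_1}+q'_{b_2}\ge1$. Summing (4) over $b$ and adding $\psi(\theta_0)$ gives $S'\ge1$.

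If $S\le-1$, Step 3 provides numbers $z_b\ge Y_{j,b}$ of the same form with $\theta_0+\sum_bz_b\le-1$. The same argument, with the inequalities reversed, gives $S'\le-1$. Hence $\mathbb P[fS'<1]\le8\eta=\varepsilon$.

**Step 5: the norm.** Let $K$ count the indices that are exceptional or have $\pi_i\ne0$. Every other index has $\psi(\xi_i)=e_i$, by (2). So
$$|S'|\le\|\psi\|_\infty+\Big|\sum_ie_i\Big|+(\|\psi\|_\infty+4)K .$$
The variable $K$ is a sum of independent indicators, so $\|K\|_2\le\mathbb EK+1\le V+4k+1$. Also $\|\sum_ie_i\|_2\le\sqrt V$. Thus $\|S'\|_2=O(\eta^{-2}\|\psi\|_\infty)$, which proves the first claim.

**Step 6: the $p$-bounded case.** We keep Step 1 and need no hashing or rounding. By item 2 of Lemma 4.4, at most $4k/p$ pairs (index $i$, value of $x_i$) are exceptional. Let $u$ consist of $\theta_0$, $\beta$ and the values of $\xi_i$ at these pairs, so that $d=O(k/p)$. Apply Lemma 4.3 with $Q=\{0\}$ and the same $H$, and define $S'$ as before.

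Outside an event of probability $3\eta$, we have $|J|\le5k$, at most $H_0$ of the $\pi_i$ are nonzero, and $|\sum_ie_i|\le H_0$. Then $S=c\cdot u+t$ with $\|c\|_\infty\le H$ and $|t|\le H_0+20k\le H$. By (2), $S'=c\cdot u'+t=\psi(S)$. Since $\psi$ is nondecreasing and $\psi(\pm1)=\pm1$, the inequality $fS\ge1$ implies $fS'\ge1$. Finally, $\log\|\psi\|_\infty=O(d\log(dH))$, and Step 5 is unchanged. ∎

### 4.3 Specialization to Integer Weights

Each new term is a function of the old one, so the construction introduces no new stumps.

**Corollary 4.6.** *For any product distribution $\mathcal D$ on $\mathbb R^n$, any vote of stumps $f$ and any $\varepsilon\in(0,\frac12]$,*
$$W(f,\mathcal D,\varepsilon)\le\sqrt n\cdot2^{O(\varepsilon^{-1/2}\log^{12}(1/\varepsilon))}.$$
*If $\mathcal D$ is $p$-bounded, the exponent can be replaced by $O\big(p^{-1}\log\frac1\varepsilon\log\frac1{p\varepsilon}\big)$.*

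*Proof.* Let $S'=\theta'+\sum_i\varphi_i'(x_i)$ be given by Theorem 4.5 with error $\varepsilon/2$. We use randomized rounding. Put $\lambda=\sqrt{n/\varepsilon}$ and $\varphi_i''=\lfloor\lambda\varphi_i'+U_i\rfloor$, with $U_1,\dots,U_n$ independent and uniform on $[0,1)$.

For a fixed $x$, the errors $\varphi_i''(x_i)-\lambda\varphi_i'(x_i)$ are independent and centered, with variance at most $\frac14$. Their sum reaches $\lambda$ in absolute value with probability at most $\varepsilon/4$. So, for some value of the $U_i$, the vote of $\lambda\theta'+\sum_i\varphi_i''$ differs from $f$ with probability at most $\varepsilon$.

Each $\varphi_i''$ is integer-valued and constant between consecutive thresholds of the stumps on feature $i$. It is therefore a constant plus a combination of these stumps. The weights are its jumps, which are integers of absolute value at most $2\lambda\|\psi\|_\infty+1$. ∎

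The bound does not depend on the number of stumps. It applies in particular to every Boolean halfspace, whatever the biases of its features.

## 5 Tightness of the Bounds

Both results of this section use one halfspace, a doubling chain in the tradition of Myhill and Kautz (1961). It has $n=3N$ Boolean features $a_j,b_j,c_j$, $j\in[N]$:
$$f_N=\operatorname{sign}\Big(-1+\sum_{j=1}^N4^j(a_j+b_j-3c_j)\Big).$$
We identify an input with the set of its features equal to $1$. Then:

- $f_N=+1$ on $\{a_1\}$, $\{b_1\}$, $\{a_{j+1},c_j\}$ and $\{b_{j+1},c_j\}$;
- $f_N=-1$ on $\emptyset$, $\{a_j,c_j\}$, $\{b_j,c_j\}$ and $\{a_j,b_j,c_j\}$.

Every score $S'$ on Boolean features is affine. We write $\alpha_j$ and $\beta_j$ for its weights on $a_j$ and $b_j$.

### 5.1 Margins and Weights

**Theorem 5.1.** *Let the $n=3N$ features be independent and equal to $1$ with probability $1/n$. For any $\varepsilon\le1/(24n^2)$,*
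$$W(f_N,\mathcal D,\varepsilon)\ge2^{N/2-1}\qquad\text{and}\qquad B(f_N,\mathcal D,\varepsilon)\ge\frac{2^{N/2}}{\sqrt{2n}}.$$

*Proof.* Let $S'$ be a score admissible in the definition of $W$ or of $B$. Call an input *wrong* if $\operatorname{sign}(S')\ne f_N$ in the first case, and if $f_NS'<1$ in the second.

Since $(1-1/n)^n\ge\frac14$, an input with $s$ ones has probability at least $1/(4n^s)$. So no input with at most two ones is wrong, and at most $4\varepsilon n^3\le N/2$ inputs with three ones are wrong.

Let $\mu_j=\min\{\alpha_j,\beta_j\}$. We compare the values of $S'$ on positive and negative inputs.

- Comparing $\{a_1\}$ and $\{b_1\}$ with $\emptyset$ gives $\mu_1\ge1$ in the first case and $\mu_1\ge2$ in the second.
- Comparing $\{a_{j+1},c_j\}$ with $\{a_j,c_j\}$, and likewise for $b$, gives $\mu_{j+1}\ge\mu_j$.
- If $\{a_j,b_j,c_j\}$ is not wrong, comparing it with $\{a_{j+1},c_j\}$ and $\{b_{j+1},c_j\}$ gives $\mu_{j+1}\ge\alpha_j+\beta_j\ge2\mu_j$.

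The last case occurs for at least $N/2-1$ indices $j\le N-1$. So $\mu_N\ge2^{N/2-1}\mu_1$, which proves the bound on $W$. The bound on $B$ follows from $\|S'\|_2^2\ge\operatorname{Var}(S')\ge\mu_N^2/(2n)$. ∎

For $p\in(0,\frac12]$, let $B^\star(\varepsilon,p)$ be the supremum of $B(f,\mathcal D,\varepsilon)$ over all $n$, all votes and all $p$-bounded product distributions. Let $B^\star(\varepsilon,0)$ be the supremum over all product distributions.

**Corollary 5.2.** *There are constants $c,C>0$ such that, for any $\varepsilon\in(0,\frac12]$ and $p\in[0,\frac12]$, with $L=\min\{1/p,1/\sqrt\varepsilon\}$,*
$$cL-C\le\log B^\star(\varepsilon,p)\le CL\log^{12}(1/\varepsilon).$$

*Proof.* The upper bound is Theorem 4.5. When $1/p\le1/\sqrt\varepsilon$, use its second part and $\log\frac1{p\varepsilon}\le\frac32\log\frac1\varepsilon$.

For the lower bound, $B\ge\sqrt{1-\varepsilon}$ always holds, so we may assume $L\ge15$. Apply Theorem 5.1 with $N=\lfloor L/15\rfloor$. Then $n\le L/5$, so the distribution is $p$-bounded and $\varepsilon\le1/(25n^2)$. ∎

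### 5.2 Failure of the Robust Chow Theorem

Theorem 4.5 bounds the probability of a margin violation, but not its size. The next result shows that the size cannot be controlled, even for a constant error. Thus the first part of Theorem 3.1 cannot serve as a route to Corollary 4.6.

**Theorem 5.3.** *There is a constant $\kappa>0$ with the following property. Let $N\geq1$, and let the features be independent, with $a_j,b_j,c_j$ each equal to $1$ with probability $(j+1)^{-2}$. Then some function $g$ with values in $[-1,1]$ satisfies*
$$\mathbb E|f_N-g|\ge4\kappa\qquad\text{and}\qquad\operatorname{Chow}(f_N,g)\le4\kappa(N+1)2^{-N}.$$
*Moreover, every score $S'$ with hinge risk $\mathbb E(1-f_NS')_+\le\kappa$ has $\|S'\|_2\ge2^{N-1}/(N+1)$.*

*Proof.* Write $\delta_x$ for the unit mass at $x$, and define the signed measure
$$\nu=\sum_{j=0}^{N-1}2^{-j}\big(\delta_{\{a_{j+1},c_j\}}+\delta_{\{b_{j+1},c_j\}}-2\delta_{\{a_j,b_j,c_j\}}\big),$$
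where $a_0,b_0,c_0$ are omitted from the sets. These $3N$ inputs are distinct, and $\nu$ has the sign of $f_N$ on each of them.

Since $\prod_{j\ge1}(1-(j+1)^{-2})=\frac12$, each input in the $j$-th term has probability at least $\frac18(j+2)^{-6}$. Put
$$\kappa=\inf_{j\ge0}\frac{2^j}{8(j+2)^6}>0,\qquad g(x)=f_N(x)-\kappa\,\frac{\nu(x)}{\mathcal D(x)}.$$
Then $\kappa|\nu(x)|\le2\mathcal D(x)$, so $g$ takes values in $[-1,1]$. Also $\mathbb E|f_N-g|=\kappa\sum_x|\nu(x)|\ge4\kappa$.

For a score $S'$, let $s_j=\alpha_j+\beta_j$ and $s_0=0$. In each term of $\nu$, the offset and the weight of $c_j$ cancel. The remaining sum telescopes:
$$\mathbb E[(f_N-g)S']=\kappa\sum_{j=0}^{N-1}2^{-j}(s_{j+1}-2s_j)=\kappa\,2^{1-N}s_N .$$
We have $\|S'\|_2^2\ge\operatorname{Var}(S')\ge(\alpha_N^2+\beta_N^2)/(2(N+1)^2)$, so $|s_N|\le2(N+1)\|S'\|_2$. This proves the bound on the Chow distance.

Finally, $f_N-g=|f_N-g|f_N$ and $|f_N-g|\le2$. Hence
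$$4\kappa(N+1)2^{-N}\|S'\|_2\ge\mathbb E[(f_N-g)S']\ge\mathbb E|f_N-g|-2\,\mathbb E(1-f_NS')_+ .$$
If the hinge risk is at most $\kappa$, the right-hand side is at least $2\kappa$. ∎

## 6 Conclusion

Independence of the features is enough for every vote to have an approximator with a dimension-free margin. The worst-case margin is $2^{-\tilde\Theta(1/\sqrt\varepsilon)}$, and the same exponent governs integer weights. No such guarantee holds for the hinge risk or the Chow distance.

Our upper and lower bounds differ by a factor $\log^{12}(1/\varepsilon)$ in the exponent, and we do not know whether it can be removed. Two further questions are whether the new weights can be computed in polynomial time, and whether the result extends to mixtures of a few product distributions.

## A Proofs of the Auxiliary Results

### A.1 Proof of Lemma 4.3

**A graph of inequalities.** We build a finite directed multigraph on $Q$, with loops allowed. Consider $q_1,q_2\in Q$ and $c\in\mathbb Z^d$ with $\|c\|_\infty\le2H$. If
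$$q_2\le q_1+c\cdot u+t\tag{5}$$
holds for some $t\in[-2H,2H]$, take the least such $t$ and add an edge from $q_1$ to $q_2$ labelled $(c,t)$. For $v\in\mathbb R^d$, the *$v$-length* of this edge is $c\cdot v+t$.

**The new generators.** Require every simple directed cycle to have nonnegative $v$-length. This is a finite linear system in $v$. It is satisfied by $v=u$, as one sees by summing (5) around a cycle.

A simple cycle has at most $|Q|$ edges. So the coefficients, which are integers, and the constant terms are at most $\Delta=2H|Q|$ in absolute value. By Lemma 2.2, there is a solution $u'$ with $\|u'\|_\infty\le(d\Delta)^d$.

**The new points.** Let $y_q$ be the least $u'$-length of a walk ending at $q$, the empty walk included. There is no negative cycle, so the minimum is attained by a simple path. Hence
$$|y_q|\le2H|Q|\,(d\|u'\|_\infty+1)\le2(d\Delta)^{d+1}.$$
Whenever (5) holds with $\|c\|_\infty\le2H$ and $|t|\le2H$, extending a walk by one edge gives
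$$y_{q_2}\le y_{q_1}+c\cdot u'+t.$$
Inequality (5) also reads $-q_1\le-q_2+c\cdot u+t$. Since $Q=-Q$, we likewise get
$$y_{-q_1}\le y_{-q_2}+c\cdot u'+t.$$
Define the odd map $q'=(y_q-y_{-q})/2$. Averaging the last two inequalities shows that (5) implies
$$q_2'\le q_1'+c\cdot u'+t.\tag{6}$$

**The function $\psi$.** Let $\omega=(c,q,t)$ range over the triples allowed in (2). Put $\ell(\omega)=c\cdot u+q+t$ and $\ell'(\omega)=c\cdot u'+q'+t$. For two such triples, the differences of their $c$ and of their $t$ are bounded by $2H$. So, by (6),
$$\ell(\omega_2)\le\ell(\omega_1)\ \Longrightarrow\ \ell'(\omega_2)\le\ell'(\omega_1).$$
Moreover $|\ell'(\omega)|\le dH(d\Delta)^d+2(d\Delta)^{d+1}+H\le\Lambda$, where $\Lambda=3(d\Delta)^{d+1}$. Define
$$\psi(z)=\sup\big(\{-\Lambda\}\cup\{\ell'(\omega):\ell(\omega)\le z\}\big).$$
This function is nondecreasing and bounded by $\Lambda$. The implication above gives $\psi(\ell(\omega))=\ell'(\omega)$, which is (2). ∎

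### A.2 Proof of Lemma 4.4

Let $X_i'$ be independent copies of the $X_i$, and put $D_i=X_i-X_i'$. For a fixed vector $\beta$, define
$$P^+(\beta)=P(\beta)+[-2,2],\qquad F_i(\beta)=\mathbb P[D_i\notin P^+(\beta)].$$

**A greedy sequence.** Start from the empty vector $\beta^{(0)}$. For $i=1,\dots,n$, if $D_i\notin P^+(\beta^{(i-1)})$, obtain $\beta^{(i)}$ by appending $D_i$ to $\beta^{(i-1)}$. Otherwise let $\beta^{(i)}=\beta^{(i-1)}$. Let $I$ be the set of appended indices.

The sums of the $D_i$ over two distinct subsets of $I$ differ by more than $2$. To see this, apply the rule for appending to the largest index at which the subsets differ.

Let $w$ be uniform on $\{0,1\}^n$ and independent of everything else. The sum $Z=\sum_i(X_i'+w_iD_i)$ has the law of $\sum_iX_i$. Given $X$, $X'$ and $(w_i)_{i\notin I}$, at most one value of $(w_i)_{i\in I}$ places $\theta+Z$ in $[-1,1]$. Therefore
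$$\eta\le\mathbb E\,2^{-|I|}.\tag{7}$$

**Choice of $\beta$.** Let $p_i=F_i(\beta^{(i-1)})$. This is the conditional probability that $i\in I$, given $D_1,\dots,D_{i-1}$. Since $(1-p_i/2)\exp(p_i/2)\le1$, successive conditioning gives
$$\mathbb E\Big[2^{-|I|}\exp\Big(\tfrac12\sum_ip_i\Big)\Big]\le1 .$$
By (7), the event $\{2^{-|I|}\ge\eta/2\}$ contributes at least $\eta/2$ to $\mathbb E\,2^{-|I|}$. So it contains an outcome with $\exp(\frac12\sum_ip_i)\le2/\eta$.

Fix such an outcome and let $\beta=\beta^{(n)}$. Its dimension is at most $\log(2/\eta)$. Since $P^+(\beta^{(i-1)})\subseteq P^+(\beta)$ for every $i$,
$$\sum_iF_i(\beta)\le\sum_ip_i\le2\ln(2/\eta).$$

**Choice of the centers.** For each $i$, there is a real $\bar a_i$ with
$$\mathbb P[X_i-\bar a_i\notin P^+(\beta)]\le2F_i(\beta),\qquad\mathbb E\min\{1,(X_i-\bar a_i)^2\}\le2\,\mathbb E\min\{1,D_i^2\}.$$
Indeed, draw $\bar a_i$ from the law of $X_i'$, and divide each left-hand side by its mean. The two ratios add up to at most $2$ on average. A side with mean zero vanishes almost surely and can be omitted.

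Let $E_i=\{X_i-\bar a_i\notin P^+(\beta)\}$. This gives item 2.

**The decomposition.** Define $\pi_i$ and a remainder $\bar e_i$ in three cases.

- On $E_i$, put $\pi_i=0$ and $\bar e_i=0$.
- If $|X_i-\bar a_i|\le2$, put $\pi_i=0$ and $\bar e_i=X_i-\bar a_i$.
- Otherwise, let $\pi_i$ be the first vector of $\{-1,0,1\}^s$, in a fixed order, for which $\bar e_i=X_i-\bar a_i-\pi_i\cdot\beta$ lies in $[-2,2]$.

In every case,
$$\bar e_i^{\,2}+\mathbf 1[\pi_i\ne0]\le5\min\{1,(X_i-\bar a_i)^2\}.$$
By the choice of $\bar a_i$ and Theorem 2.1, the expectations of the left-hand sides add up to at most $10C_0/\eta^2$.

Finally, put $e_i=\bar e_i-\mathbb E\bar e_i$ and $a_i=\bar a_i+\mathbb E\bar e_i$. Then $|e_i|\le4$, $\mathbb Ee_i=0$ and $\mathbb Ee_i^2\le\mathbb E\bar e_i^{\,2}$. Outside $E_i$ we have $X_i-a_i=\pi_i\cdot\beta+e_i$. This gives items 1 and 3. ∎
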